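# Auxiliary estimating equations in empirical phi-divergence tests based on exponentially tilted empirical likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** A moment condition model is often enlarged with an equation $E[h(X)]=\eta$ whose right-hand side is a new free parameter. Such an equation restricts nothing, and both empirical likelihood and exponential tilting ignore it. We show that exponentially tilted empirical likelihood (ETEL) does not, and we determine the consequences. Under correct specification, we compute the resulting $n^{-1}$ change in the level of the empirical phi-divergence statistics $T_n^\phi$ of *Felipe et al. (2015)*. The ETEL likelihood ratio test turns out to be Bartlett correctable if and only if the products of the components of the efficient score are affine in the estimating functions. Auxiliary equations can always bring this about. Under misspecification, in linear location and instrumental variable models, one indicator function $h$ moves the pseudo-true value to any prescribed interior point, while the estimator remains asymptotically normal at rate $\sqrt n$.

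## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. copies of a random vector $X$ with unknown distribution $F$. A parameter $\theta\in\Theta\subset\mathbb R^p$ is linked to $F$ by a vector $g(X,\theta)$ of $r\ge p$ estimating functions, and we write
$$\mu(\theta)=E[g(X,\theta)].$$
The model is correctly specified if $\mu$ has a zero, and misspecified otherwise.

The empirical likelihood (EL) estimator of Qin and Lawless (1994) and the exponential tilting (ET) estimator of Kitamura and Stutzer (1997) reweight the sample so that the estimating equations hold. Each minimizes one of the two Kullback–Leibler divergences between these weights and the uniform ones. The ETEL estimator of Schennach (2007) takes its weights from ET and its criterion from EL. It has the higher-order properties of the EL estimator under correct specification. Under misspecification, given exponential moments, it stays $\sqrt n$-consistent for a pseudo-true value. Balakrishnan et al. (2015) built tests of a simple hypothesis from $\phi$-divergences and EL weights. Felipe et al. (2015) used ET weights and the ETEL estimator instead, in order to combine an accurate level with robustness.

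In applications one often appends to the model the *auxiliary equations*
$$E[h(X)-\eta]=0,\qquad \eta\in\mathbb R^m\text{ free}.\tag{1}$$
This is how a variance or a probability is estimated jointly with $\theta$. It is also how Chib et al. (2018) switch off moment conditions when they compare models by ETEL. Since (1) places no restriction on $F$, it does not affect the EL or ET estimator of $\theta$; Ahn and Schmidt (1995) give the analogous fact for the generalized method of moments (GMM). ETEL is invariant under reparametrization and under linear transformations of $g$ (Schennach, 2007, Theorem 4). The effect of (1) on ETEL does not seem to have been studied, and it is the subject of this paper.

Regarding the level, EL is Bartlett correctable (DiCiccio et al., 1991), also under overidentification (Chen and Cui, 2007). The results known to us for ETEL are negative. Jing and Wood (1996) showed that the ETEL test for a mean is not Bartlett correctable. Camponovo and Otsu (2014) showed that EL is the only correctable member of a generalized power divergence family that contains ETEL. We give a necessary and sufficient condition, for any number of restrictions and of auxiliary equations. It contains the negative result for ETEL as a special case and shows how to overcome it. It holds with no auxiliary equation at all in the simulation design of Felipe et al. (2015).

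Regarding robustness, it is known that different estimators have different pseudo-true values. For GMM the value depends on the weighting matrix (Hall and Inoue, 2003), and Andrews et al. (2025) quantify the resulting freedom under local misspecification. We show that the pseudo-true value of ETEL, which has no weighting matrix, is not determined by the restrictions on $F$. With the restrictions and $F$ held fixed, it can be any interior point of $\Theta$.

Section 2 defines the statistics and gives their finite-sample properties. Section 3 treats the level and Bartlett correctability, and Section 4 treats misspecification. Section 5 works out two examples and Section 6 concludes. The lemmas are proved in the Appendix.

## 2 Exponentially tilted empirical likelihood with auxiliary equations

Let $\Phi$ be the class of convex functions $\phi$ on $(0,\infty)$ with $\phi(1)=\phi'(1)=0$ and $\phi''(1)>0$. We describe a probability vector by its weights $w_i=np_i$, and $u$ denotes the uniform probability vector. With $\tilde\phi(w)=w\phi(1/w)/\phi''(1)$, put
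$$\Delta_\phi(w)=\frac{2n}{\phi''(1)}D_\phi(u,w/n)=2\sum_{i=1}^n\tilde\phi(w_i).$$
For $\phi_0(x)=x\log x-x+1$, the function $\tilde\phi$ is $\rho(w)=w-1-\log w$. For $\phi_{-1}(x)=x-1-\log x$, it is $w\log w-w+1$.

Write $g_i(\theta)=g(X_i,\theta)$ and $\psi_i(\theta)=(1,g_i(\theta)^T,h(X_i)^T)^T$, and let a bar denote a sample mean. The feasible weights are
$$\mathcal W(\theta)=\Big\{w\in(0,\infty)^n:\ \bar w=1,\ \sum_iw_ig_i(\theta)=0\Big\}.$$
The EL weights $v(\theta)$ minimize $\Delta_{\phi_0}$ over $\mathcal W(\theta)$, and $\ell_{EL}(\theta)$ denotes the minimum. They have the form
$$v_i(\theta)=\frac1{1+y_i(\theta)},\qquad y_i(\theta)=t(\theta)^Tg_i(\theta).$$

In the model enlarged by (1), the ET weights at $(\theta,\eta)$ minimize $\Delta_{\phi_{-1}}$ over the $w\in\mathcal W(\theta)$ with $\overline{wh}=\eta$. As $\eta$ varies, they run through
$$\mathcal E_h(\theta)=\{w\in\mathcal W(\theta):\ \log w_i=\beta^T\psi_i(\theta),\ i=1,\dots,n,\text{ for some }\beta\}.$$
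Hence the ETEL criterion, with $\eta$ profiled out, is
$$\ell_h(\theta)=\min_{w\in\mathcal E_h(\theta)}\Delta_{\phi_0}(w),$$
with $\min\emptyset=\infty$. Let $w^h(\theta)$ attain this minimum and let $\hat\theta_h$ minimize $\ell_h$. For testing $H_0:\theta=\theta_0$ we consider
$$T_{n,h}^\phi=\Delta_\phi(w^h(\theta_0))-\Delta_\phi(w^h(\hat\theta_h)),\qquad T_{n,EL}^\phi=\Delta_\phi(v(\theta_0))-\Delta_\phi(v(\hat\theta_{EL})).$$
The case $m=0$ is allowed throughout. Then $\ell_h$ is the usual criterion $\ell_{ETEL}$, and $T^\phi_{n,h}$ is the statistic $T_n^\phi$ of Felipe et al. (2015). The second statistic is that of Balakrishnan et al. (2015). For $\phi=\phi_0$ we obtain the likelihood ratio statistics $G^2_{n,h}$ and $G^2_{n,EL}$.

**Theorem 1.**

*i) If the components of $h$ are among those of $h'$, then $\ell_{EL}\le\ell_{h'}\le\ell_h\le\ell_{ETEL}$. If the observations are distinct, every $w\in\mathcal W(\theta)$ belongs to $\mathcal E_h(\theta)$ for some scalar $h$.*

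*ii) Let $\phi\in\Phi$ be differentiable. The infimum of $\Delta_\phi$ over $\mathcal E_h(\theta)$ is independent of $h$, for all samples and all $g$, if and only if $\phi$ is a multiple of $\phi_{-1}$.*

**Proof.** The inequalities follow from the inclusions between the sets over which we minimize. For the second claim of i), take $h(X_i)=\log w_i$.

The ET weights of the original model belong to every $\mathcal E_h(\theta)$, and they minimize $\Delta_{\phi_{-1}}$ over all of $\mathcal W(\theta)$. This gives sufficiency in ii).

Conversely, take distinct observations and any positive $w$ with $\bar w=1$. Put $g_i=\log w_i-\overline{w\log w}$, so that $w$ is the vector of ET weights. By i), independence of $h$ forces $w$ to minimize $\Delta_\phi$ over $\mathcal W(\theta)$. The Lagrange conditions then say that $\tilde\phi'(w_i)$ is an affine function of $\log w_i$. Any three positive numbers occur among the entries of some such $w$, so $z\mapsto\tilde\phi'(e^z)$ is affine. Since $\tilde\phi(1)=\tilde\phi'(1)=0$ and $\tilde\phi''(1)=1$, we get $\tilde\phi(w)=w\log w-w+1$. ∎

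Thus every criterion that combines ET weights with a different divergence reacts to auxiliary equations. The next two sections measure the reaction.

## 3 Significance level of the empirical phi-divergence test statistics

Let $S_{11}=E[g(X,\theta_0)g(X,\theta_0)^T]$ and $S_{12}=\partial\mu(\theta_0)/\partial\theta^T$.

**Condition 2.**

*i) $\Theta$ is compact and convex, and its interior point $\theta_0$ is the only zero of $\mu$. The matrix $S_{12}$ has rank $p$, and the covariance matrix of $(g(X,\theta_0),h(X))$ is nonsingular.*

*ii) $g(x,\cdot)$ is of class $C^5$ on a neighborhood of $\Theta$. The variables $\|g(X,\cdot)\|_{C^5(\Theta)}$ and $\|h(X)\|$ have finite moments of all orders.*

*iii) Consider the subspace of $L^2(F)$ spanned by $1$ and by the products of at most four entries of $g(X,\theta_0)$ and of its $\theta$-derivatives up to order three. If $(1,\Psi(X))$ is an orthonormal basis of it, then $\Psi(X)$ satisfies Cramér's condition, $\limsup_{\|z\|\to\infty}|Ee^{iz^T\Psi(X)}|<1$.*

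Multiplying $g$ by a constant nonsingular matrix does not change any weights. We may therefore assume that $S_{11}=I_r$ and that the last $r-p$ rows of $S_{12}$ vanish. Write $g(X,\theta_0)=(e_1,\dots,e_r)^T$. Then $e_1,\dots,e_p$ span the same space as the components of the *efficient score* $S_{12}^TS_{11}^{-1}g(X,\theta_0)$.

We take $e_1,\dots,e_r$ as the first entries of $\Psi$ and put $W=\sqrt n\,\bar\Psi$. The first $r$ entries of $W$ form $Z=(Z_1,Z_2)=\sqrt n\,\bar g(\theta_0)$, with $Z_1\in\mathbb R^p$.

Let $U_{jk}$ be the residual of $e_je_k$ after projection in $L^2(F)$ on the span of $1$, $g(X,\theta_0)$ and $h(X)$. Define
$$Q_h(z)=E\Big[\Big(\sum_{j,k\le r}z_jz_kU_{jk}\Big)^2\Big],$$
$$a_h=\frac1{p(p+2)}\Big\{E\Big[\Big(\sum_{j\le p}U_{jj}\Big)^2\Big]+2\sum_{j,k\le p}E[U_{jk}^2]\Big\},\qquad b_h=\frac1p\sum_{j\le p<k}\big\{4E[U_{jk}^2]+2E[U_{jj}U_{kk}]\big\}.$$

We borrow a notation from random matrix theory. An event has *overwhelming probability* if its complement has probability $O(n^{-K})$ for every $K$. We write $\xi_n\prec n^{-a}$, or $\xi_n=O_\prec(n^{-a})$, if for every $\varepsilon>0$ the event $\|\xi_n\|\le n^{-a+\varepsilon}$ has overwhelming probability. Bounds on quantities indexed by $i$ are uniform in $i$, and $\|z\|_n^2=n^{-1}\sum_iz_i^2$.

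From now on $\phi\in\Phi$ is of class $C^5$ near $1$, and
$$\lambda=1+\phi'''(1)/\phi''(1).$$
For the power divergence $\phi_\lambda$, this is its usual index. The first lemma collects standard facts about EL in the form we need.

**Lemma 3.** *Assume Condition 2, and let $\theta_n$ be random.*

*i) If $w\in\mathcal W(\theta_n)$ and $\Delta_{\phi_0}(w)\prec1$, then $\theta_n-\theta_0\prec n^{-1/2}$. If also $w\in\mathcal E_h(\theta_n)$, then $\log w_i\prec n^{-1/2}$.*

*ii) With overwhelming probability, $t(\theta)$ exists on the ball $\|\theta-\theta_0\|\le n^{-1/3}$ and has a bounded derivative there, and on this ball $\ell_{EL}(\theta)-\ell_{EL}(\hat\theta_{EL})\ge cn\|\theta-\hat\theta_{EL}\|^2$ for a constant $c>0$. Moreover $\hat\theta_{EL}-\theta_0\prec n^{-1/2}$ and*
$$\sqrt n\,t(\theta_0)=Z+O_\prec(n^{-1/2}),\qquad\sqrt n\,t(\hat\theta_{EL})=(0,Z_2)+O_\prec(n^{-1/2}).$$

*iii) There are polynomials $P_n$, with bounded degrees and coefficients, such that*
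$$T^\phi_{n,EL}=\|Z_1\|^2+n^{-1/2}P_n(W)+O_\prec(n^{-3/2}).$$

The second lemma is the key step. It shows that profiling $\eta$ amounts to a least squares regression.

**Lemma 4.** *Assume Condition 2 and $\theta_n-\theta_0\prec n^{-1/2}$. Let $\zeta_i$ be the residuals of the least squares regression of $y_i(\theta_n)^2$ on $\psi_i(\theta_n)$. Then $\zeta_i\prec n^{-1}$ and*
$$\{\ell_h(\theta_n)-\ell_{EL}(\theta_n)\}^{1/2}=\tfrac12\sqrt n\,\|\zeta\|_n+O_\prec(n^{-1}),\tag{2}$$
$$w_i^h(\theta_n)-v_i(\theta_n)=-\tfrac12\zeta_i+O_\prec(n^{-5/4}).\tag{3}$$

Let $f_p$ denote the $\chi^2_p$ density.

**Lemma 5.** *Assume Condition 2. Let $P_n$ be polynomials with bounded degrees and coefficients, and let $D$ be a polynomial. Suppose that*
$$T_n=\|Z_1\|^2+n^{-1/2}P_n(W)+O_\prec(n^{-5/4}),\qquad T_n'=T_n+n^{-1}D(W)+O_\prec(n^{-5/4}).$$
*Let $N$ be a standard normal vector of the dimension of $W$, with first $p$ entries $N_1$. Then for every $x>0$,*
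$$P(T_n'>x)-P(T_n>x)=n^{-1}f_p(x)\,E\big[D(N)\,\big|\,\|N_1\|^2=x\big]+o(n^{-1}).$$

(For the proofs see the Appendix.)

**Theorem 6.** *Under Condition 2,*
$$T^\phi_{n,h}=T^\phi_{n,EL}+\frac{1+2\lambda}{4n}\{Q_h(Z_1,Z_2)-Q_h(0,Z_2)\}+O_\prec(n^{-5/4}),\tag{4}$$
*and for every $x>0$,*
$$P(T^\phi_{n,h}>x)=P(T^\phi_{n,EL}>x)+\frac{1+2\lambda}{4n}\,(a_hx^2+b_hx)f_p(x)+o(n^{-1}).\tag{5}$$

**Proof.** We first compare the two sets of weights at a point $\theta_n$ with $\theta_n-\theta_0\prec n^{-1/2}$. By Lemma 3, $t(\theta_n)\prec n^{-1/2}$. The quantity
$$\|\zeta\|_n^2=\overline{y^4}-\big(\overline{y^2\psi}\big)^T\big(\overline{\psi\psi^T}\big)^{-1}\overline{y^2\psi}$$
is a quartic form in $t(\theta_n)$ whose coefficients are within $O_\prec(n^{-1/2})$ of those of $Q_h$. So (2) gives
$$\gamma(\theta_n):=\ell_h(\theta_n)-\ell_{EL}(\theta_n)=\frac n4\|\zeta\|_n^2+O_\prec(n^{-3/2})=\frac{Q_h(\sqrt n\,t(\theta_n))}{4n}+O_\prec(n^{-3/2}).\tag{6}$$

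Put $\chi=\tilde\phi-\rho$. Since $\tilde\phi'''(1)=-\lambda-2$ and $\rho'''(1)=-2$,
$$\chi'(w)=-\tfrac\lambda2(w-1)^2+O(|w-1|^3).$$
Every point between $v_i$ and $w_i^h$ equals $1-y_i+O_\prec(n^{-1})$. By the mean value theorem and (3),
$$2\sum_i\{\chi(w_i^h)-\chi(v_i)\}=\frac\lambda2\sum_iy_i^2\zeta_i+O_\prec(n^{-5/4})=\frac{\lambda n}2\|\zeta\|_n^2+O_\prec(n^{-5/4}).$$
Adding (6), we obtain
$$\Delta_\phi(w^h(\theta_n))-\Delta_\phi(v(\theta_n))=\frac{1+2\lambda}{4n}Q_h(\sqrt n\,t(\theta_n))+O_\prec(n^{-5/4}).\tag{7}$$

Next we compare the two estimators. Since $\ell_h(\hat\theta_h)\le\ell_h(\theta_0)\prec1$, Lemma 3 i) gives $\hat\theta_h-\theta_0\prec n^{-1/2}$. By Lemma 3 ii) and the inequality $\ell_h(\hat\theta_h)\le\ell_h(\hat\theta_{EL})$,
$$cn\|\hat\theta_h-\hat\theta_{EL}\|^2\le\ell_{EL}(\hat\theta_h)-\ell_{EL}(\hat\theta_{EL})\le\gamma(\hat\theta_{EL})-\gamma(\hat\theta_h).\tag{8}$$
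By (6), the right-hand side is $O_\prec(n^{-1})$. Hence $\hat\theta_h-\hat\theta_{EL}\prec n^{-1}$, and
$$\sqrt n\,t(\hat\theta_h)=(0,Z_2)+O_\prec(n^{-1/2}).$$
Using (6) again, the right-hand side of (8) is in fact $O_\prec(n^{-3/2})$. Therefore $\hat\theta_h-\hat\theta_{EL}\prec n^{-5/4}$, and so $v_i(\hat\theta_h)-v_i(\hat\theta_{EL})\prec n^{-5/4}$.

Between these two weights $\chi'\prec n^{-1}$. Together with (8), this yields
$$\Delta_\phi(v(\hat\theta_h))-\Delta_\phi(v(\hat\theta_{EL}))\prec n^{-5/4}.$$
Applying (7) at $\theta_0$ and at $\hat\theta_h$ now proves (4).

For (5) we use Lemma 3 iii) and Lemma 5. For $z=(z^{(1)},z^{(2)})\in\mathbb R^p\times\mathbb R^{r-p}$, let $A$, $B$ and $C$ be the sums of $z_jz_kU_{jk}$ over $j,k\le p$, over $j\le p<k$ and over $j,k>p$, respectively. Then
$$Q_h(z)-Q_h(0,z^{(2)})=E[A^2+4B^2+2AC+4AB+4BC],$$
and the last two terms are odd in $z^{(1)}$. Let $z^{(2)}$ be standard normal and let $z^{(1)}$ be independent of it and uniform on the sphere of radius $\sqrt x$. The second and fourth moments of $z^{(1)}$ are
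$$\frac xp\,\delta_{jk}\qquad\text{and}\qquad\frac{x^2}{p(p+2)}(\delta_{jk}\delta_{lq}+\delta_{jl}\delta_{kq}+\delta_{jq}\delta_{kl}).$$
So $E[A^2]$ averages to $a_hx^2$, and $E[4B^2+2AC]$ averages to $b_hx$. ∎

A statistic $G_n^2$ is called *Bartlett correctable* at $F$ if there is a constant $B$, which may depend on $F$, such that
$$P\{G_n^2\le x(1+B/n)\}=P(\chi_p^2\le x)+o(n^{-1})\quad\text{for all }x>0.\tag{9}$$
We use the following known result. Under moment, smoothness and Cramér conditions contained in Condition 2, $G^2_{n,EL}$ satisfies (9) with a constant $B_{EL}$. This is due to DiCiccio et al. (1991) for $r=p$ and to Chen and Cui (2007) for $r>p$.

**Corollary 7.** *Assume Condition 2.*

*i) $G^2_{n,h}$ is Bartlett correctable at $F$ if and only if the product of any two components of the efficient score, squares included, is almost surely a linear combination of $1$, $g(X,\theta_0)$ and $h(X)$. In that case $B=B_{EL}+b_h/4$.*

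*ii) If the same holds for the product of any two components of $g(X,\theta_0)$, then*
$$G^2_{n,h}-G^2_{n,EL}\prec n^{-2}.$$

**Proof.** Apply Lemma 5 to $T_n=G^2_{n,EL}/(1+B_{EL}/n)$ and $T'_n=G^2_{n,h}/(1+B/n)$. By (4) with $\lambda=0$,
$$P(T_n'>x)=P(\chi_p^2>x)+\frac{f_p(x)}n\Big\{\frac{a_h}4x^2+\Big(\frac{b_h}4+B_{EL}-B\Big)x\Big\}+o(n^{-1}).$$
The term in braces vanishes for all $x$ exactly when $a_h=0$ and $B=B_{EL}+b_h/4$. Finally, $a_h=0$ means that $U_{jk}=0$ for all $j,k\le p$. This proves i).

In case ii), $\{t(\theta_n)^Tg_i(\theta_0)\}^2=\beta^T\psi_i(\theta_0)$ for some $\beta\prec n^{-1}$. Hence $y_i(\theta_n)^2=\beta^T\psi_i(\theta_n)+O_\prec(n^{-3/2})$, and $\|\zeta\|_n\prec n^{-3/2}$. By (2), $\gamma(\theta_n)\prec n^{-2}$. It remains to note that
$$-\gamma(\hat\theta_{EL})\le G^2_{n,h}-G^2_{n,EL}\le\gamma(\theta_0).\qquad∎$$

**Remark 8.** For a scalar mean with unit variance and $m=0$, we have $a_h=E[e_1^4]-E[e_1^3]^2-1$. This is positive unless $F$ is supported on two points, which recovers the result of Jing and Wood (1996). The single auxiliary equation $E[X^2]=\eta$ removes the obstruction.

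In general, the least number of auxiliary equations needed is the dimension of the span of the residuals $U_{jk}$, $j,k\le p$, computed with $m=0$. It is at most $p(p+1)/2$.

A choice that needs no knowledge of $F$ is the vector of all products $g_j(X,\theta_0)g_k(X,\theta_0)$. Redundant products may be kept, because by Theorem 1 i) they only bring $\ell_h$ closer to $\ell_{EL}$.

Note also that the effect in (5) changes sign at $\lambda=-1/2$. The level of the Hellinger statistic is insensitive to $h$ at order $n^{-1}$.

## 4 Robustness under misspecification

We no longer assume that $\mu$ has a zero. The population ETEL criterion of the enlarged model is
$$L(\theta,\eta)=-E[\log w(X)].$$
Here $\log w$ is the affine function of $(g(\cdot,\theta),h)$ determined by $E[w]=1$, $E[wg(X,\theta)]=0$ and $E[wh]=\eta$. We put $L=\infty$ if there is no such function. There is at most one, because two solutions satisfy $E[(w-w')(\log w-\log w')]=0$.

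We say that $h$ is *regular with pseudo-true value* $\theta^*_h$ if the following two properties hold.

- $L$ has a unique minimizer $(\theta_h^*,\eta^*_h)$, which is an interior point with positive definite Hessian.
- $\hat\theta_h\to\theta_h^*$ almost surely, and $\sqrt n(\hat\theta_h-\theta_h^*)$ has a centered normal limit.

**Condition 9.** *$\Theta$ is compact and convex, and $g(x,\cdot)$ is of class $C^2$ on a neighborhood of $\Theta$. With $M(x)=\|g(x,\cdot)\|_{C^2(\Theta)}$, we have $Ee^{\tau M(X)}<\infty$ for some $\tau>0$. The covariance matrix $\Sigma(\theta)$ of $g(X,\theta)$ is nonsingular for all $\theta\in\Theta$.*

Misspecified EL meets its constraints by placing large weights on extreme observations (Schennach, 2007; Ghosh and Chaudhuri, 2019). The exponential form of the ET weights is meant to prevent this. An indicator function $h$ allows it again, in one direction that we are free to choose.

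**Theorem 10.** *Assume Condition 9. Let $A_k$ be sets with $F(A_k)>0$, and let $c_k\to\infty$ and $d_k\to d\in\mathbb R^r\setminus\{0\}$ be such that*
$$\sup_k\sup_{x\in A_k}\|g(x,\cdot)-c_kd_k\|_{C^2(\Theta)}<\infty.\tag{10}$$
*Suppose that $\mu(\theta)+sd=0$ has exactly one solution $(\theta^\dagger,s^\dagger)$ in $\Theta\times[0,\infty)$. Suppose also that $\theta^\dagger$ is interior, that $s^\dagger>0$, and that $H=(\partial\mu(\theta^\dagger)/\partial\theta^T,\ d)$ has rank $p+1$.*

*Then $h=1_{A_k}$ is regular for all large $k$, and its pseudo-true value tends to $\theta^\dagger$ as $k\to\infty$.*

**Proof.** Put $\pi=F(A_k)$ and
$$K(t,\theta)=\log E[e^{t^Tg(X,\theta)}\mid A_k^c],\qquad J(t,\theta)=\log E[e^{t^T(g(X,\theta)-c_kd_k)}\mid A_k].$$
The tilted distribution gives mass $\eta\in(0,1)$ to $A_k$. On $A_k$ and on $A_k^c$ it is an exponential tilt of $F$, with a common vector $t$. In terms of $s=c_k\eta/(1-\eta)$, the equation for $t$ is
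$$\nabla_tK(t,\theta)+s\{d_k+c_k^{-1}\nabla_tJ(t,\theta)\}=0.\tag{11}$$
The criterion is
$$L=(1-\pi)\{K(t,\theta)-t^T\nabla_tK(0,\theta)\}+\pi\{J(t,\theta)-t^T\nabla_tJ(0,\theta)\}+R(s),\tag{12}$$
where
$$R(s)=\pi\log\frac\pi\eta+(1-\pi)\log\frac{1-\pi}{1-\eta}=\pi\log\frac{\pi c_k}s+(1-\pi)\log(1-\pi)+\log\Big(1+\frac s{c_k}\Big).$$
All three terms of (12) are nonnegative. The same formulas, with $F$ replaced by the empirical distribution, give the sample criterion $L_n$, and $\ell_h(\theta)=2n\min_sL_n(\theta,s)$.

Convergence of functions of $(t,\theta)$ will mean uniform convergence on $\{\|t\|\le\tau/4\}\times\Theta$, together with the derivatives of order at most three in $t$ and two in $\theta$.

*Step 1: a local minimum.* By (10), $M\ge c_k\|d\|/2$ on $A_k$ for large $k$, so $\pi c_k\to0$. Hence $R\to0$ in $C^2$ on compact subsets of $(0,\infty)$. By dominated convergence,
$$K\to K_\infty(t,\theta)=\log Ee^{t^Tg(X,\theta)}.$$
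By (10), $J$ and its derivatives stay bounded.

The limit of (11) is therefore $\nabla_tK_\infty(t,\theta)+sd=0$. At $(\theta^\dagger,s^\dagger)$ it has the solution $t=0$, with Jacobian $\Sigma(\theta^\dagger)$. By the implicit function theorem there is a closed ball $\mathcal U$ centered at $(\theta^\dagger,s^\dagger)$ with the following property. For large $k$, (11) has a solution on $\mathcal U$ with $\|t\|<\tau/4$, and this solution converges in $C^2(\mathcal U)$ to the solution $t_\infty$ of the limit equation. Consequently
$$L\to L_\infty=K_\infty(t_\infty,\theta)-t_\infty^T\mu(\theta)\quad\text{in }C^2(\mathcal U).$$

At the center, $L_\infty$ and its gradient vanish, and its Hessian is $H^T\Sigma(\theta^\dagger)^{-1}H$, which is positive definite. Shrink $\mathcal U$ so that the Hessian is positive definite throughout. For large $k$, $L$ then has a positive definite Hessian on $\mathcal U$ and a unique minimizer there. This minimizer tends to the center, and the minimum tends to $0$.

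*Step 2: the minimum is global.* Fix $0<\varepsilon\le\tau/4$. On $\{\|t\|=\varepsilon\}\times\Theta$, the function $K_\infty(t,\theta)-t^T\mu(\theta)$ exceeds some $2\kappa>0$. The first term of (12) is convex in $t$ and vanishes at $0$. So for large $k$ it exceeds $\kappa$ whenever $\|t\|\ge\varepsilon$.

Any point with $L\le\kappa$ thus has $\|t\|<\varepsilon$, and (11) gives
$$\|\mu(\theta)+s(d+o(1))\|\le C\varepsilon+o(1),$$
with $C$ independent of $\varepsilon$ and $k$. Since $d\ne0$, $s$ is bounded, and so $\|\mu(\theta)+sd\|\le C\varepsilon+o(1)$. By compactness and the uniqueness of $(\theta^\dagger,s^\dagger)$, a small enough $\varepsilon$ forces $(\theta,s)\in\mathcal U$. For large $k$, therefore, $L>\kappa$ outside $\mathcal U$, while $\min_{\mathcal U}L<\kappa$.

*Step 3: stability and the sample criterion.* Fix a large $k$. Apart from convexity and nonnegativity, which hold for every distribution, Steps 1 and 2 use only strict inequalities on $(\pi,d_k,K,J)$ and the derivatives listed above. Their conclusions therefore persist under small perturbations of these data, and the global minimizer depends continuously on the data.

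By the uniform strong law, the empirical versions of $\pi$, $K$ and $J$ converge almost surely. So the global minimizer of $L_n$ converges almost surely to that of $L$, and $L_n\to L$ in $C^2(\mathcal U)$.

At the minimizer of $L$, the sample version of (11) and the gradient of $L_n$ are smooth functions of $t$ and of finitely many sample means. The functions being averaged are smooth in $t$. Together with their $t$-derivatives they are dominated by $C(1+M)^5e^{\tau M/4}$, which is square integrable. Hence the sample solution of (11) is asymptotically linear. By the delta method, $\sqrt n\,\nabla L_n$ at this point has a centered normal limit. A Taylor expansion of $\nabla L_n$ then gives the asymptotic normality of the minimizer. ∎

In linear models, every interior point is attained exactly.

**Corollary 11.** *Consider either of the following models:*

*a) the location model $g(X,\theta)=X-B\theta$, with $X\in\mathbb R^r$ and $B$ a known matrix;*

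*b) the instrumental variable model $g(X,\theta)=V(Y-S^T\theta)$, with $X=(Y,S,V)\in\mathbb R^{1+p+r}$.*

*Assume Condition 9, and let $X$ have a positive Lebesgue density. Suppose that $\partial\mu/\partial\theta^T$ has rank $p$ and that $\mu$ has no zero in $\mathbb R^p$.*

*Then for every interior point $\theta^\dagger$ of $\Theta$ there is a ball $A$ such that $h=1_A$ is regular with pseudo-true value $\theta^\dagger$. For this $h$, the statistic $G^2_{n,h}$ for testing $\theta=\theta_0$ is bounded in probability if $\theta_0=\theta^\dagger$, and it tends to infinity almost surely otherwise.*

**Proof.** Let $\Gamma=\partial\mu/\partial\theta^T$, which is constant. Let $\mathcal N$ be a closed ball of radius $\varepsilon$ centered at $\theta^\dagger$ and contained in the interior of $\Theta$. For $\vartheta\in\mathcal N$ put $d(\vartheta)=-\mu(\vartheta)$. Then
$$\mu(\theta)+s\,d(\vartheta)=\Gamma(\theta-\vartheta)+(1-s)\mu(\vartheta).$$
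Since $\mu$ has no zero, $\mu(\vartheta)$ is not in the range of $\Gamma$. So this expression vanishes only at $(\theta,s)=(\vartheta,1)$, and the rank condition of Theorem 10 holds.

For $c\ge1$, let $A(c,\vartheta)$ be the ball of radius $1/c$ centered at $c\,d(\vartheta)$ in case a), and at $(Y,S,V)=(c,0,d(\vartheta))$ in case b). On this ball, $\|g(x,\cdot)-c\,d(\vartheta)\|_{C^2(\Theta)}$ is bounded uniformly in $c$ and $\vartheta$.

Theorem 10 thus applies along any sequences $c_k\to\infty$ and $\vartheta_k\to\vartheta\in\mathcal N$. By compactness of $\mathcal N$, there is a single $c$ for which Steps 1–3 hold for all $\vartheta\in\mathcal N$, with pseudo-true values satisfying $\|\theta^*(\vartheta)-\vartheta\|\le\varepsilon$. Otherwise, a convergent sequence of exceptions would contradict the theorem.

Because $F$ has a density, $(\pi,d,K,J)$ depends continuously on $\vartheta$. By Step 3, so does $\theta^*(\vartheta)$. The continuous map
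$$\vartheta\mapsto\theta^\dagger+\vartheta-\theta^*(\vartheta)$$
sends $\mathcal N$ into itself. By Brouwer's theorem it has a fixed point, and there $\theta^*(\vartheta)=\theta^\dagger$.

If $\theta_0=\theta^\dagger$, then $0\le G^2_{n,h}\le2n\{L_n(\theta_0,s^*)-\min L_n\}=O_p(1)$ by Step 3, where $s^*$ corresponds to $\eta_h^*$. If $\theta_0\ne\theta^\dagger$, then $\liminf_nG^2_{n,h}/n>0$ almost surely. Indeed, $L_n>\kappa$ outside $\mathcal U$, and on $\mathcal U$ it converges uniformly to a function with a unique minimizer. ∎

**Remark 12.** The hypotheses allow normally distributed data and an arbitrarily small amount of misspecification. The function $h$ is bounded and does not depend on $\theta$ or on the sample. Adding it leaves the EL and ET estimators unchanged. The ball $A$ may have very small probability, so the corollary describes what ETEL estimates in the limit, and it gives no bound on the sample size needed. The second example below shows the effect without any rare event.

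## 5 Examples

**The mean and variance design.** Following Schennach (2007), Felipe et al. (2015) use
$$g(X,\theta)=(X-\theta,\ X^2-2\theta^2-1)^T$$
and test $\theta_0=0$. Let $X$ have a density, mean $0$, variance $1$ and finite moments $\mu_j=E[X^j]$. The entries of $\Psi$ are polynomials in $X$, so Cramér's condition holds.

The efficient score is proportional to $(\mu_4-1)X-\mu_3(X^2-1)$. Its square is a polynomial of degree at most two exactly when $\mu_3=0$. By Corollary 7, the ordinary ETEL likelihood ratio test in this model is Bartlett correctable if and only if $E[X^3]=0$. With $h=(X^3,X^4)$ it is correctable for every such $F$.

For standard normal $X$ and $m=0$, we have $e_1=X$ and $e_2=(X^2-1)/\sqrt2$. Then $U_{11}=0$ and $U_{12}=(X^3-3X)/\sqrt2$, so $a_h=0$ and $b_h=12$. The Bartlett constant is $B_{EL}+3$. By (5), at the nominal level $0.05$, the level of $T_n^{\phi_\lambda}$ exceeds that of its EL counterpart by
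$$\frac{3(1+2\lambda)\,xf_1(x)}n\approx\frac{0.34\,(1+2\lambda)}n,\qquad x=3.84,$$
up to $o(n^{-1})$.

Now let $X\sim\mathcal N(\nu,\sigma^2)$, with $\nu\ne0$ interior to $\Theta$ and $\sigma^2<1+\nu^2$, so that the model is misspecified. The tilted distribution at $\theta$ is $\mathcal N(\theta,1+\theta^2)$. The ordinary pseudo-true value therefore minimizes
$$\log(1+\theta^2)+\frac{\sigma^2+(\nu-\theta)^2}{1+\theta^2},$$
and it differs from $\nu$. Theorem 10 applies with $A_k=[k,k+1/k]$, $c_k=k^2$ and $d_k=(1/k,1)^T$. It gives $\theta^\dagger=\nu$, so in this case the auxiliary equation moves the pseudo-true value toward the true mean.

**A common mean.** Let $X=(X^{(1)},X^{(2)})\sim\mathcal N(\nu,I_2)$ and $g(X,\theta)=(X^{(1)}-\theta,\ X^{(2)}-\theta)^T$. Without auxiliary equations,
$$2L=(\theta-\nu_1)^2+(\theta-\nu_2)^2.$$
Suppose that the second moment of $X^{(2)}$ is also listed as a parameter. The tilted law of $X^{(2)}$ is then $\mathcal N(\theta,\sigma^2)$ with $\sigma^2$ free. Minimizing over $\sigma^2$ gives
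$$2L=(\theta-\nu_1)^2+\log\{1+(\theta-\nu_2)^2\},$$
which is strictly convex in $\theta$. For $\nu=(0,0.9)$, the pseudo-true value moves from $0.45$ to $0.40$. It moves to $0.50$ if the second moment of $X^{(1)}$ is listed instead.

The same calculation bears on model comparison. Among misspecified models, the procedure of Chib et al. (2018) selects the one with the smallest minimum of $L$. Take $\nu=(0.9,0.8)$ and compare the models $E[X^{(1)}]=0$ and $E[X^{(2)}]=0$. Their values of $2L$ are $0.81$ and $0.64$. If $(X^{(1)})^2$ is added to both as an inactive moment, the values become $\log1.81\approx0.59$ and $0.64$, and the ranking is reversed.

## 6 Conclusion

ETEL inference depends on which unrestricted parameters are estimated along with $\theta$. Under correct specification this dependence is useful. Its effect on the level is given by (5), and auxiliary second moments make the likelihood ratio test Bartlett correctable. Under misspecification the dependence is of first order, and it can place the pseudo-true value anywhere. The $\sqrt n$-consistency of ETEL therefore refers to a target that is defined only after all estimating equations have been listed, including those that restrict nothing.

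We have not treated the second family $S_n^\phi$ of Felipe et al. (2015), Bartlett correctability for $\phi\ne\phi_0$, or the estimation of the Bartlett constant.

## Appendix

We use two elementary facts. First, by Markov's and Rosenthal's inequalities, the sample maximum of a variable with all moments is $O_\prec(1)$, and its sample mean is within $O_\prec(n^{-1/2})$ of its expectation. For products of $h$, $g$ and derivatives of $g$ up to order four, this holds uniformly in $\theta$, by a union bound over a grid.

The second fact is *local inversion*. Suppose that, on a ball of radius $n^{-1/4}$, a map has a derivative within $o(1)$ of a fixed invertible matrix. If its value at the center is $O_\prec(n^{-a})$ with $a>1/4$, then it has a unique zero in the ball, at distance $O_\prec(n^{-a})$ from the center. This follows from the contraction principle.

**Proof of Lemma 3.** i) For all $w>0$,
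$$(w-1)^2+(\log w)^2\le C\{\rho(w)+\rho(w)^2\}.$$
Hence $\|w-1\|_n+\|\log w\|_n\prec n^{-1/2}$. By the Cauchy–Schwarz inequality,
$$\bar g(\theta_n)=-\overline{(w-1)g(\theta_n)}\prec n^{-1/2}.$$
So $\mu(\theta_n)\prec n^{-1/2}$. Condition 2 i) implies $\|\mu(\theta)\|\ge c\|\theta-\theta_0\|$ on $\Theta$, which gives the first claim.

The matrix $\overline{\psi\psi^T}$ at $\theta_n$ is then within $O_\prec(n^{-1/2})$ of a fixed positive definite matrix. If $\log w_i=\beta^T\psi_i(\theta_n)$, it follows that $\beta\prec n^{-1/2}$, and so $\log w_i\prec n^{-1/2}$. These bounds are uniform over the sublevel sets concerned. Those sets are therefore compact in $(\theta,\beta)$, and $\hat\theta_h$ exists with overwhelming probability once $\ell_h(\theta_0)\prec1$.

ii) Let $\Lambda_n(t,\theta)=n^{-1}\sum_i\log\{1+t^Tg_i(\theta)\}$. For $\|t\|,\|\theta-\theta_0\|\le n^{-1/4}$, its Hessian is
$$\begin{pmatrix}-I_r&S_{12}\\S_{12}^T&0\end{pmatrix}+O_\prec(n^{-1/4}).\tag{13}$$
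For $\|\theta-\theta_0\|\le n^{-1/3}$ we have $\nabla_t\Lambda_n(0,\theta)=\bar g(\theta)\prec n^{-1/3}$. Local inversion gives the solution $t(\theta)$ of $\nabla_t\Lambda_n=0$. By (13), its derivative is $S_{12}+o(1)$, and $\ell_{EL}(\theta)=2n\Lambda_n(t(\theta),\theta)$ has Hessian $2n\{S_{12}^TS_{12}+o(1)\}$.

Since $\ell_{EL}(\theta_0)\prec1$, part i) gives $\hat\theta_{EL}-\theta_0\prec n^{-1/2}$. The quadratic lower bound follows from the Hessian. Expanding the first-order conditions gives $t(\theta_0)=\bar g(\theta_0)+O_\prec(n^{-1})$ and
$$t(\hat\theta_{EL})=\bar g(\theta_0)+S_{12}(\hat\theta_{EL}-\theta_0)+O_\prec(n^{-1}),\qquad S_{12}^Tt(\hat\theta_{EL})\prec n^{-1}.$$
The last $r-p$ rows of $S_{12}$ vanish and its first $p$ rows form an invertible matrix, so the claims follow.

iii) Put $\xi=(t,\theta-\theta_0)$. The Taylor polynomial of degree four of $\Lambda_n$ at $\xi=0$ has coefficients that are affine in $\bar\Psi$. When $\bar\Psi=0$, the origin is a nondegenerate critical point of it. So it has a critical point $\xi(\bar\Psi)$ that is analytic in $\bar\Psi$ near $0$, with $\xi(0)=0$.

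Where $\xi\prec n^{-1/2}$, the gradients of this polynomial and of $\Lambda_n$ differ by $O_\prec(n^{-2})$. By local inversion,
$$(t(\hat\theta_{EL}),\hat\theta_{EL}-\theta_0)=\xi(\bar\Psi)+O_\prec(n^{-2}).$$
The same argument with $\theta=\theta_0$ fixed applies to $t(\theta_0)$.

Next, where $\xi\prec n^{-1/2}$, the mean $n^{-1}\sum_i\tilde\phi(1/\{1+t^Tg_i(\theta)\})$ equals its Taylor polynomial of degree four up to $O_\prec(n^{-5/2})$. That polynomial has coefficients affine in $\bar\Psi$, and its lowest-order term is $\frac12t^T\overline{gg^T}(\theta_0)\,t$. Substituting the two solutions, we get
$$T^\phi_{n,EL}=nH(\bar\Psi)+O_\prec(n^{-3/2}),$$
where $H$ is a fixed analytic function. By ii), the leading term of $nH(\bar\Psi)$ is $\|Z\|^2-\|Z_2\|^2=\|Z_1\|^2$. Expanding $H$ to order four completes the proof. ∎

**Proof of Lemma 4.** We drop $\theta_n$ from the notation. By Lemma 3, $y_i\prec n^{-1/2}$ and $\ell_{EL}\prec1$. The regression coefficients are $O_\prec(n^{-1})$, so $\zeta_i\prec n^{-1}$.

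For $w\in\mathcal W$ put $\delta_i=\log(w_i/v_i)$. Since $\sum_iw_i/v_i=\sum_iw_i(1+y_i)=n$, we have the exact identity
$$\Delta_{\phi_0}(w)-\ell_{EL}=-2\sum_i\delta_i=2\sum_i\rho(e^{\delta_i}).\tag{14}$$
If $\max_i|\delta_i|\le1$, the right-hand side is $n\|\delta\|_n^2\{1+O(\max_i|\delta_i|)\}$.

Let $\mathcal S\subset\mathbb R^n$ be the space of vectors of the form $(\beta^T\psi_i)_i$. The vector $\zeta$ is orthogonal to $\mathcal S$. The vector with entries $\sigma_i=-y_i+(y_i^2-\zeta_i)/2$ belongs to $\mathcal S$, and
$$\log v_i=\sigma_i+\tfrac12\zeta_i+O_\prec(n^{-3/2}).\tag{15}$$

We first construct a good element of $\mathcal E_h$. By (15), $e^{\sigma_i}=v_i-\zeta_i/2+O_\prec(n^{-3/2})$. As $\zeta$ is orthogonal to $1$ and to the components of $g$, the weights $e^{\sigma_i}$ satisfy the averaged constraints of $\mathcal W$ up to $O_\prec(n^{-3/2})$. Apply local inversion to the map
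$$\alpha\mapsto n^{-1}\sum_i\exp\Big\{\sigma_i+\alpha^T\binom1{g_i}\Big\}\binom1{g_i}-\binom10,$$
whose derivative is close to the identity. It has a zero $\alpha\prec n^{-3/2}$. The corresponding weights lie in $\mathcal E_h$ and have $\delta_i=-\zeta_i/2+O_\prec(n^{-3/2})$. By (14), $\ell_h\prec1$.

Now let $\delta$ belong to the minimizer $w^h$. Lemma 3 i) gives $\delta_i\prec n^{-1/2}$. Comparing with the element just constructed, through (14), we obtain
$$\|\delta\|_n\le\tfrac12\|\zeta\|_n+O_\prec(n^{-3/2}).$$
On the other hand, (15) gives $\delta_i=z_i-\zeta_i/2+O_\prec(n^{-3/2})$, where $z=\log w^h-\sigma\in\mathcal S$. By orthogonality,
$$\|\delta\|_n=\big(\|z\|_n^2+\tfrac14\|\zeta\|_n^2\big)^{1/2}+O_\prec(n^{-3/2}).$$
The two relations show that $\|\delta\|_n=\frac12\|\zeta\|_n+O_\prec(n^{-3/2})$, which with (14) is (2).

They also show that $\|z\|_n^2\prec n^{-5/2}$. Since $z\in\mathcal S$ and $\overline{\psi\psi^T}$ has a bounded inverse, $z_i\prec n^{-5/4}$. Then $w_i^h-v_i=v_i(e^{\delta_i}-1)$ gives (3). ∎

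**Proof of Lemma 5.** We use Theorem 20.1 of Bhattacharya and Ranga Rao (1976). Under Cramér's condition and finite fourth moments, it gives, uniformly over Borel sets $\mathcal B$,
$$\Big|P(W\in\mathcal B)-\int_{\mathcal B}\varphi_n\Big|\le o(n^{-1})+C\,P\{\operatorname{dist}(N,\partial\mathcal B)\le2e^{-cn}\}.\tag{16}$$
Here $c>0$, $\varphi$ is the standard normal density, and $\varphi_n=\varphi\,(1+n^{-1/2}q_1+n^{-1}q_2)$ with fixed polynomials $q_1,q_2$.

Fix a small $\varepsilon>0$ and write $z=(z_1,z')$ with $z_1\in\mathbb R^p$. For $j=0,1$, let $x_j$ be either of $x\pm n^{-9/8}$, and put
$$\mathcal B_j=\big\{z:\ \|z_1\|,\|z'\|\le n^\varepsilon,\ \ \|z_1\|^2+n^{-1/2}P_n(z)+jn^{-1}D(z)\le x_j\big\}.$$
With overwhelming probability, the event $\{T_n\le x\}$ lies between the two versions of $\{W\in\mathcal B_0\}$, and $\{T'_n\le x\}$ lies between those of $\{W\in\mathcal B_1\}$. It is therefore enough to evaluate $P(W\in\mathcal B_0)-P(W\in\mathcal B_1)$ for any choice of signs.

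On the region $\|z_1\|,\|z'\|\le n^\varepsilon$, the perturbations of $\|z_1\|^2$ and their gradients are $O(n^{-1/2+C\varepsilon})$. In polar coordinates $z_1=\varrho\omega$, it follows that
$$\mathcal B_j=\{\varrho\le\varrho_j(\omega,z'),\ \|z'\|\le n^\varepsilon\},$$
with Lipschitz functions $\varrho_j=\sqrt x+O(n^{-1/2+C\varepsilon})$. For small $\varepsilon$, subtracting the equations that define them gives
$$\varrho_0-\varrho_1=\frac{D(\sqrt x\,\omega,z')}{2n\sqrt x}+O(n^{-9/8}).$$

For these sets, the last term of (16) is exponentially small. Between the two graphs,
$$\varrho^{p-1}\varphi_n(\varrho\omega,z')=x^{(p-1)/2}\varphi(\sqrt x\,\omega,z')\{1+O(n^{-1/2+C\varepsilon})\}.$$
We integrate over $\varrho$, $\omega$ and $z'$. Since the density of $\|N_1\|$ at $\sqrt x$ is $2\sqrt xf_p(x)$, the result is $n^{-1}f_p(x)E[D(N)\mid\|N_1\|^2=x]+o(n^{-1})$. ∎
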